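# Treatments with Unknown Random Targets and the Recovery of Partial Correlations in Gaussian Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Here, we ask whether experiments can reveal the network of a Gaussian chain graph model when the targets, signs and sizes of the treatment effects are unknown. Shen and Solís-Lemus found that, under smooth priors, the Laplace-approximated information from experiments is bounded at any dose. We study treatments that hit each of $k$ nodes independently with probability $\theta$, have independent sub-Gaussian effects of comparable size, and expose all nodes about equally in total. Either the signs are arbitrary and $\theta$ stays below $1/2$ by a fixed margin, or the effects are symmetric and $\theta$ stays below $1$ by a fixed margin.

We prove that, with high probability, $O(k+\theta^{-1}\log k)$ such treatments recover all partial correlations of every precision matrix, and that this order is optimal. Recovery is exact from noiseless mean responses, and at large finite doses the error bound is inversely proportional to the dose. The estimator solves polynomially many convex programs, and its guarantee does not involve the smallest eigenvalue of the precision matrix. The main step is to show that a non-convex Laplace likelihood has no spurious local minima.

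For independent, identically distributed symmetric effects, the sharp threshold for this property over all precision matrices is the Donoho–Tanner curve. It amounts to $(1+O(\theta\log(1/\theta)))k$ treatments for small fixed $\theta$. For symmetric effects and a precision matrix with $d$ nonzero entries per row and condition number $\kappa$, $O(\kappa^2d\,\theta^{-1}\log k)$ treatments suffice.

## 1 Introduction

### 1.1 Background

A common way to learn a biological network is to perturb it and record its new steady state. The classical methods assume that the experimenter knows which nodes each treatment acts on (Kholodenko et al., 2002; Gardner et al., 2003). This knowledge is often missing. An antibiotic, for instance, acts directly on many microbes and indirectly on the rest.

Shen and Solís-Lemus (2021) studied the cost of this ignorance in Gaussian chain graph models, using a Laplace approximation to the posterior precision of the network. Under flat and conjugate priors, the design has no effect on this quantity. Under a smooth log-concave prior that makes the effects independent of the network, the gain is capped by the curvature of the prior. They concluded that even a treatment with a single target is useful only with prior knowledge of that specificity. They also asked which designs can help when specific treatments are unavailable.

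We show that neither specificity nor knowledge of the targets is necessary. Treatments that miss a random, unknown part of the network can determine it to arbitrary precision, provided that no node is systematically more exposed than another.

### 1.2 The Gaussian chain graph model with unknown targets

With $k$ responses and $p$ treatments, the model is
$$
Y_t\mid X_t,B,\Omega\sim\mathcal N(\Omega^{-1}B^TX_t,\ \Omega^{-1}).
$$
The precision matrix $\Omega$ represents the network. The matrix $B\in\mathbb R^{p\times k}$ of direct effects is a nuisance parameter. We apply each treatment once at dose $a$, so that $X=aI_p$. The responses per unit dose form the $k\times p$ matrix
$$
M=Y^T/a=\Omega^{-1}(B^T+N),\qquad N=a^{-1}\Omega^{1/2}Z, \tag{1}
$$
where $Z$ has independent standard normal entries. Averaging $r$ replicates replaces $a$ by $a\sqrt r$. We write $a=\infty$ for the noiseless case $N=0$.

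Multiplying $\Omega$ and $B$ by the same constant leaves the means unchanged, so we estimate each row $\omega_i$ of $\Omega$ up to a positive factor. With $\|\cdot\|$ the Euclidean or operator norm, our loss is
$$
\operatorname{err}_i(v)=\left\|\frac{\Omega^{-1}v}{\|\Omega^{-1}v\|}-e_i\right\|.
$$
Some positive multiple of $v$ then lies within $\|\Omega\|\operatorname{err}_i(v)$ of $\omega_i$.

We call a matrix with rows $v_i$ *exact* if $\operatorname{err}_i(v_i)=0$ for all $i$. An exact matrix gives the graph and every partial correlation:
$$
\rho_{ij}=-\operatorname{sign}(v_{ij})\sqrt{v_{ij}v_{ji}/(v_{ii}v_{jj})}.
$$
If the graph is connected, symmetry then determines $\Omega$ up to one constant.

When $N=0$ and $B$ is sparse, (1) is a complete dictionary learning problem with dictionary $\Omega^{-1}$. Let $\theta$ be the fraction of nonzero effects. For general dictionaries, linear programs succeed with $O(k\log k)$ samples when $2/k\le\theta\lesssim k^{-1/2}$ (Spielman et al., 2012; Adamczak, 2016; Błasiok and Nelson, 2016). For constant $\theta<1/3$, Sun et al. (2017) need a number of samples that is a higher-degree polynomial in $k$ and the condition number. Gribonval and Schnass (2010) and Wang et al. (2020) study when the truth is a local minimum of an $\ell_1$ objective, but other local minima can exist.

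Kekatos et al. (2013) proposed an $\ell_1$ and log-determinant program, close to ours, for a related power grid problem. They left identifiability open. Other recovery guarantees assume a known input covariance (Rayas et al., 2022) or a known graph (Ye and Mateos, 2024).

Our setting is narrower than general dictionary learning, because $\Omega$ is positive definite and the nodes are about equally exposed. Within it we obtain a global guarantee at constant $\theta$, with $O(k)$ samples and no dependence on the condition number. To our knowledge, no earlier result has these properties together.

### 1.3 Motivating Example: Two responses and five treatments

Take $a=\infty$ and
$$
\Omega=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
B^T=\begin{pmatrix}1&2&0&0&1\\0&0&1&2&1\end{pmatrix},\quad
M=\frac13\begin{pmatrix}2&4&-1&-2&1\\-1&-2&2&4&1\end{pmatrix}.
$$
Two responses lie on the line $y_1+2y_2=0$ and two lie on $2y_1+y_2=0$. The normals of these lines are the rows of $\Omega$. In general, the responses to the treatments that miss node $i$ lie in the hyperplane orthogonal to $\omega_i$.

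These hyperplanes can be found without a combinatorial search. For positive definite $W$, put $E=W\Omega^{-1}$ and
$$
G_0(W)=\tfrac14\sum_{i,t}|(WM)_{it}|-\log\det W .
$$
We have $\|z^TB^T\|_1\ge4|z_1|+2|z_2|$, and the same with the indices exchanged. Therefore
$$
G_0(W)-G_0(\Omega)\ge(\operatorname{tr}E-\log\det E-2)+\tfrac12(|E_{12}|+|E_{21}|).
$$
The first bracket is Stein's loss, so $\Omega$ is the unique minimizer of the convex function $G_0$.

This argument needs the rows of $B^T$ to have exactly the same $\ell_1$ norm, which is generally false for random effects. The norms must then be estimated along with $W$, and the problem is no longer convex. Our main theorem shows that, when the norms are close, this creates no false solutions.

### 1.4 Structure of the paper

Section 2 defines the estimator and gives a deterministic recovery theorem. Section 3 counts the treatments needed when the targets are random. Section 4 discusses limitations and practical consequences. The proofs of the theorems are in the Appendix.

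## 2 Inference of the Network under a Laplace Working Prior

### 2.1 The Estimator

Let $f_i(W)=\|e_i^TWM\|_1$ and
$$
G(W,\lambda)=\sum_{i=1}^k\left(\frac{f_i(W)}{\lambda_i}+\log\lambda_i\right)-\log\det W .
$$
Up to a constant, $pG$ is the negative log likelihood of noiseless responses when the effects on node $i$ have a Laplace prior with scale $\lambda_i/p$. We do not assume that this prior is correct.

We minimize $G$ over $\lambda\in[1-\eta,1]^k$ and symmetric $W$ in
$$
\mathcal W=\{W\succ0:\ f_i(W)\le1\text{ for all }i\},
$$
where $0<\eta\le1/20$. Fix a tolerance $\epsilon>0$ and start from $\lambda=(1,\dots,1)$.

1. Let $W$ minimize $G(\cdot,\lambda)$ over $\mathcal W$.
2. Set $\lambda_i'=\max\{f_i(W),1-\eta\}$. If $\|\lambda'-\lambda\|_1>k\epsilon$, replace $\lambda$ by $\lambda'$ and return to Step 1. Otherwise put $\hat W=W$, with rows $\hat w_i$.
3. For each $i$, let $\hat v_i$ minimize $\|v^TM\|_1$ subject to $v^T\hat W^{-1}e_i=1$.

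Step 1 is a standard convex determinant maximization problem. Step 3 is a linear program of the kind used by Spielman et al. (2012). We treat these convex programs as solved exactly.

### 2.2 Absence of Spurious Local Minima

Write $M=\Omega^{-1}S$, and let $\mu_i>0$ be the $\ell_1$ norm of row $i$ of $S$. Let $z_{-i}$ denote $z$ without its $i$th coordinate. For $0<c\le1$ and $0\le\nu\le1/2$, consider a *sharpness* condition with margin $c$ and a *balance* condition:
$$
\|z^TS\|_1\ge\mu_i\big[(1-\nu)|z_i|+c\|z_{-i}\|\big]\quad\text{for all }i\text{ and all }z\in\mathbb R^k, \tag{S}
$$
$$
\min_i\mu_i\ge(1-\eta)\max_i\mu_i. \tag{B}
$$
With $\nu=0$, condition (S) says that mixing other rows into a row of $S$ increases its $\ell_1$ norm at a linear rate. The slack $\nu$ allows for noise.

**Theorem 1.** *There is an absolute constant $C_0\ge20$ with the following property. Let $\Omega$ be positive definite, and let $S$ satisfy (S) and (B) with $\eta\le c^2/C_0$.*

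*(i) Step 1 is run at most $1+4\eta/\epsilon^2$ times, and*
$$
\frac1k\sum_i\operatorname{err}_i(\hat w_i)\le C_0c^{-2}(\nu+\epsilon).
$$

*(ii) If $\nu+\epsilon\le c^3/(8C_0k)$, then $\max_i\operatorname{err}_i(\hat v_i)\le2\nu/c$.*

*(iii) If $\nu=0$, every local minimizer of $G$ on $\mathcal W\times[1-\eta,1]^k$ has an exact $W$.*

The matrix $E=W\Omega^{-1}$ can be far from symmetric when $\Omega$ is ill conditioned, but its eigenvalues are always real and positive. The next inequality uses only this fact, which is why neither the dimension nor the condition number restricts $\eta$.

**Proposition 1 (Trace inequality).** *Let $E$ be a real $k\times k$ matrix with real positive eigenvalues, of which $J$ are smaller than $1/2$. Let $\zeta_i=(\sum_{j\ne i}E_{ij}^2)^{1/2}$. If $|r_i-1|\le\alpha\le1/10$ for all $i$, then, for an absolute constant $C$,*
$$
\operatorname{tr}E^{-1}-2\sum_ir_i+\sum_ir_i^2E_{ii}\ \ge\ \frac J8-C\alpha^{2/3}\sum_i\zeta_i^{4/3}. \tag{2}
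$$
*Moreover, at most $4J+128\sum_i\zeta_i^2$ diagonal entries of $E$ are smaller than $1/4$.*

Proposition 1 is proved in Appendix A1 and Theorem 1 in Appendix A2.

## 3 Number of Treatments under Random Targets

### 3.1 Model for the Direct Effects

Let $B_{ti}=\xi_{ti}g_{ti}$, where all the variables are independent and $\xi_{ti}\sim\text{Bernoulli}(\theta)$. We assume
$$
g_{ti}\ne0\ \text{a.s.},\qquad \mathbb E|g_{ti}|\ge1,\qquad \mathbb E\exp(g_{ti}^2/K^2)\le2 .
$$
The laws of the $g_{ti}$ are unknown and may all differ. For a fixed $\delta\in(0,1)$ we use two conditions.

- **(H1)** Either $\theta\le(1-\delta)/2$, or all the $g_{ti}$ are symmetric and $\theta\le1-\delta$.
- **(H2)** The total exposures are balanced: $\min_i\sum_t\mathbb E|g_{ti}|\ge(1-\eta/4)\max_i\sum_t\mathbb E|g_{ti}|$.

The first case of (H1) allows fixed numbers $g_{ti}$ with any signs, so that only the targets are random. For example, every direct effect may be inhibitory.

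The noise level at dose $a$ is
$$
\nu_a=\frac{\|\Omega\|^{1/2}\,(1+\sqrt{k/p})}{a\,\theta}.
$$
We say that the estimator *succeeds with constant $C$* if the following three statements hold.

- If $\nu_a\le1/C$, then $k^{-1}\sum_i\operatorname{err}_i(\hat w_i)\le C(\nu_a+\epsilon)$.
- If $\nu_a+\epsilon\le1/(Ck)$, then $\max_i\operatorname{err}_i(\hat v_i)\le C\nu_a$.
- If $a=\infty$, every local minimizer of $G$ is exact.

In particular, at $a=\infty$ the choice $\epsilon=1/(Ck)$ gives an exact output after $O(k^2)$ convex programs.

### 3.2 General Precision Matrix

**Theorem 2.** *There are $\eta,C>0$, depending only on $K$ and $\delta$, such that the following holds. Assume (H1), (H2) and*
$$
p\ge C\,(k+\theta^{-1}\log k).
$$
*With probability at least $1-C/k$ over $(B,Z)$, the estimator succeeds with constant $C$, simultaneously for all positive definite $\Omega$ and all doses.*

The proof is in Appendices A3 and A4. The next proposition shows that the order of $p$ cannot be reduced and that the theorem fails for $\theta=1$.

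**Proposition 2 (Information bounds).** *Fix the sample size $n$.*

*(i) If $\operatorname{rank}B\le k-2$, then for every $\Omega$ there is an $\Omega'$ with different partial correlations such that the KL divergence between the data laws under $(\Omega,B)$ and $(\Omega',B)$ is finite and does not depend on the design.*

*(ii) If $B$ has independent standard normal entries, the KL divergence between the marginal data laws under any $\Omega$ and $\Omega'$ is bounded over all designs.*

*Proof.* (i) The space $\{w:w^T\Omega^{-1}B^T=0\}$ has dimension at least two, so it contains a vector $w$ with two nonzero coordinates $i,j$. For $s>0$, the matrix $\Omega'=\Omega+sww^T$ satisfies $\Omega'\Omega^{-1}B^T=B^T$. The two models therefore have the same means under every design. Finally, $|\rho'_{ij}|\to1$ as $s\to\infty$.

(ii) The data are a function of $\Omega^{-1}B^T$ and the $n$ residuals. These have a nondegenerate Gaussian law that does not involve the design. The data processing inequality gives the claim. ∎

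The rank condition in (i) holds if $p\le k-2$. It also holds with probability tending to one if $\theta\le1/2$ and $p\theta\le\frac14\log k$, since each column of $B$ then vanishes independently with probability at least $k^{-1/2}$. Thus the order $k+\theta^{-1}\log k$ is necessary even when $B$ is known.

### 3.3 Sharp Threshold in the Proportional Regime

For a standard normal variable $Z_0$, define
$$
\beta_*(\theta)=1-\min_{\tau\ge0}\Big\{\theta(1+\tau^2)+(1-\theta)\,\mathbb E(|Z_0|-\tau)_+^2\Big\}\ \in(0,1-\theta).
$$
The minimum is the Donoho–Tanner curve (Donoho and Tanner, 2009), in the form given by Amelunxen et al. (2014).

**Theorem 3.** *Let the $g_{ti}$ have one fixed symmetric law, fix $\theta\in(0,1)$, and let $k\to\infty$ with $k/p\to\beta\in(0,1)$.*

*(i) If $\beta<\beta_*(\theta)$, there are $\eta,C>0$, independent of $k$, such that with probability tending to one the estimator succeeds with constant $C$, simultaneously for all positive definite $\Omega$ and all doses.*

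*(ii) If $\beta>\beta_*(\theta)$, $a=\infty$ and $\Omega=\operatorname{diag}(1,\dots,1,k)$, then with probability tending to one Step 1 returns an inexact matrix for every $\lambda$. In particular, no local minimizer of $G$ is exact.*

The proof is in Appendix A5. Taking $\tau^2=2\log(1/\theta)$ gives $\beta_*(\theta)\ge1-2\theta\log(e/\theta)$. For small $\theta$, not knowing the targets therefore increases the required number of treatments by a factor of at most $1+O(\theta\log(1/\theta))$. If each treatment hits a tenth of the nodes, then $\beta_*\approx0.671$, so $1.5k$ treatments suffice for large $k$.

### 3.4 Sparse Precision Matrix

For a sparse network, we run the same estimator on the augmented matrix $[M,\gamma I_k]$. This adds $\gamma\|w_i\|_1$ to $f_i(W)$, where $w_i$ is row $i$ of $W$. Since
$$
[M,\gamma I_k]=\Omega^{-1}[B^T+N,\ \gamma\Omega],
$$
the columns of $\Omega$ act as $k$ additional treatments with sparse effects.

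**Theorem 4.** *There are $\eta,c_*,C>0$, depending only on $K$ and $\delta$, such that the following holds. Assume that the $g_{ti}$ are symmetric, $\theta\le1-\delta$, and (H2) holds. Fix $\Omega$ with at most $d$ nonzero entries per row and $\kappa^{-1}I\preceq\Omega\preceq I$. If $\gamma=c_*p\theta/\sqrt d$ and*
$$
p\ge C\kappa^2d\,\theta^{-1}\log k,
$$
*then, with probability at least $1-C/k$, the augmented estimator succeeds with constant $C$ at all doses.*

The proof is in Appendix A6. For bounded $d$ and $\kappa$ and fixed $\theta$, a logarithmic number of treatments is enough. No irrepresentability condition is needed.

## 4 Discussion

Proposition 2(ii) confirms the information bound of Shen and Solís-Lemus (2021) for dense Gaussian effects. Theorem 2 shows that the bound disappears once any fixed fraction of those effects is set to zero at random, even though the positions of the zeros are unknown. The two findings are compatible, because a prior with an atom has no finite curvature.

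**Connections to error correction.** If the effects on all other nodes were known, finding row $i$ would be a regression whose sparse gross errors are the effects on node $i$. This is decoding by linear programming (Candès and Tao, 2005), and $\beta_*(\theta)$ is its critical rate (see Oymak and Tropp, 2018, Section 6). Theorem 3 shows that positive definiteness allows all $k$ rows to be decoded at this same rate with none of the effects known.

**Future directions.** The main restriction is (H2). The permitted imbalance $\eta$ does not depend on $k$ or $\Omega$, but it is small and we have not optimized it. We do not know whether $O(k)$ mean responses allow efficient recovery for arbitrary $\Omega$ and arbitrary unknown exposures. Also, Theorem 3(ii) concerns the likelihood $G$. Other estimators may succeed with fewer than $k/\beta_*(\theta)$ treatments.

**Practical advice for domain scientists.** A varied panel of broad treatments can replace specific, well-characterized ones, as long as the linear model holds at the doses used. Replication can replace high doses.

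If the nodes are unequally exposed, untreated controls can replace (H2). The analysis of Step 3 uses only (S) and a starting matrix with $\|\hat W\Omega^{-1}-I\|\le c/8$, and the proof of (S) in Theorem 2 does not use (H2). By the standard Wishart deviation bound, the inverse sample covariance of $C\kappa k/c^2$ controls is such a matrix with high probability, where $\kappa$ is the condition number of $\Omega$. This number of controls does not grow with the precision sought.

## A1 Trace inequality for matrices with positive spectrum

We prove Proposition 1. Write $\|\cdot\|_{(q)}$ for the Schatten $q$-norm.

Take a real Schur decomposition $E=Q(L+T)Q^T$, with $Q$ orthogonal, $L=\operatorname{diag}(\ell_j)$ and $T$ strictly upper triangular. Put $A=Q^T\operatorname{diag}(r)Q$. The left side of (2) equals $\Psi+\operatorname{tr}(A^2T)$, where
$$
\Psi=\sum_{i,j}Q_{ij}^2\,\frac{(1-r_i\ell_j)^2}{\ell_j}.
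$$
If $\ell_j<1/2$, the fraction is at least $2(0.45)^2>1/4$. Hence $\Psi\ge J/4$.

Let $x_j$ be the point of $[1-\alpha,1+\alpha]$ nearest to $1/\ell_j$. Then
$$
(r_i-x_j)^2\le2(1-r_i\ell_j)^2/\ell_j .
$$
For $\ell_j\ge1/2$ this follows from $|r_i-x_j|\le|r_i-1/\ell_j|$. For $\ell_j<1/2$ the left side is at most $0.04$ and the right side exceeds $1/2$.

The symmetric matrix $\Gamma=A^2-\operatorname{diag}(x_j^2)$ therefore satisfies
$$
\|\Gamma\|_{(2)}^2=\sum_{i,j}Q_{ij}^2(r_i^2-x_j^2)^2\le10\Psi,\qquad\|\Gamma\|\le4\alpha .
$$
Consequently $\|\Gamma\|_{(4)}^4\le160\alpha^2\Psi$.

Let $P$ be the strictly lower triangular part of $\Gamma$, and let $F$ be the off-diagonal part of $E$. Since $T$ is strictly upper triangular,
$$
\operatorname{tr}(A^2T)=\operatorname{tr}(\Gamma T)=\operatorname{tr}\big(P(T-T^T)\big),\qquad T-T^T=Q^T(F-F^T)Q .
$$
Hölder's inequality gives $|\operatorname{tr}(A^2T)|\le2\|P\|_{(4)}\|F\|_{(4/3)}$.

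We claim that $\|P\|_{(4)}\le7\|\Gamma\|_{(4)}$. This is a case of Matsaev's theorem on triangular truncation (Gohberg and Krein, 1970), and we recall the classical argument. Let $H$ and $V$ be the symmetric and antisymmetric parts of $P$. Since $2H$ is $\Gamma$ minus its diagonal, $\|H\|_{(4)}\le\|\Gamma\|_{(4)}$. Expand $0=\operatorname{tr}P^4=\operatorname{tr}(H+V)^4$, and use $\operatorname{tr}V^4=\|V\|_{(4)}^4$ and Hölder's inequality:
$$
2\|V\|_{(4)}^4\le(\|V\|_{(4)}+\|H\|_{(4)})^4 .
$$
Thus $\|V\|_{(4)}\le6\|H\|_{(4)}$, which proves the claim.

By concavity of $x^{2/3}$,
$$
\|F\|_{(4/3)}^{4/3}=\operatorname{tr}\big[(FF^T)^{2/3}\big]\le\sum_i\zeta_i^{4/3}.
$$
Combining these bounds with Young's inequality,
$$
|\operatorname{tr}(A^2T)|\le C\alpha^{1/2}\Psi^{1/4}\Big(\sum_i\zeta_i^{4/3}\Big)^{3/4}\le\frac\Psi2+C'\alpha^{2/3}\sum_i\zeta_i^{4/3}.
$$
This proves (2).

For the last assertion, write $E_{ii}=\sum_jQ_{ij}^2\ell_j+(QTQ^T)_{ii}$. The first term is below $3/8$ only if $\sum_{j:\ell_j<1/2}Q_{ij}^2>1/4$, which happens for at most $4J$ indices. Also,
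$$
\|T\|_{(2)}^2=\tfrac12\|F-F^T\|_{(2)}^2\le2\sum_i\zeta_i^2 .
$$
So the second term exceeds $1/8$ in absolute value for at most $128\sum_i\zeta_i^2$ indices. ∎

## A2 Global recovery under sharpness and balance

We prove Theorem 1. Scaling $\Omega$ and $S$ together changes neither $M$ nor the loss, so assume $\max_i\mu_i=1$. Then $\Omega\in\mathcal W$. By (S), $M$ has rank $k$, so $\mathcal W$ is bounded and Step 1 has a minimizer.

**Number of rounds.** Write $f_i=f_i(W)$. The function $x\mapsto f_i/x+\log x$ has derivative $(x-f_i)/x^2$. Its only local minimizer on $[1-\eta,1]$ is $\lambda_i'$, and moving from $\lambda_i$ to $\lambda_i'$ lowers it by at least $(\lambda_i-\lambda_i')^2/2$. Each round except the last therefore lowers $G$ by at least $k\epsilon^2/2$.

Since $G(W,\lambda)\ge G(W,\mathbf 1)-2\eta k$, the total decrease after the first run of Step 1 is at most $2\eta k$. The bound on the number of rounds follows.

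**Error of $\hat W$.** Let $W$ minimize $G(\cdot,\lambda)$, and suppose $\|\lambda-\lambda'\|_1\le k\epsilon$. Put
$$
E=W\Omega^{-1},\qquad u_i=f_i/\mu_i\le2,\qquad r_i=\mu_i/\lambda_i .
$$
Then $|r_i-1|\le2\eta$. The matrix $E$ is similar to $\Omega^{-1/2}W\Omega^{-1/2}$, so its eigenvalues are real and positive.

Since $WM=ES$, condition (S) gives $u_i\ge(1-\nu)|E_{ii}|+c\zeta_i$. Hence $|E_{ii}|\le4$ and
$$
\zeta_i\le2/c,\qquad E_{ii}\le u_i-c\zeta_i+4\nu. \tag{3}
$$

The segment from $W$ to $\Omega$ lies in $\mathcal W$, so the right derivative of $G(\cdot,\lambda)$ along it is nonnegative. By convexity of the $f_i$, this implies
$$
\operatorname{tr}E^{-1}\le k+\sum_ir_i(1-u_i). \tag{4}
$$
By (3) and (4), the left side of (2) is at most
$$
\sum_i(1-r_i)(1-r_iu_i)-0.8\,c\sum_i\zeta_i+5k\nu. \tag{5}
$$

Now $(1-r_i)(1-r_iu_i)=q_i(\lambda_i)/\lambda_i^2$, where $q_i(x)=(x-\mu_i)(x-f_i)$. We have $q_i(\lambda_i')\le0$, because either $\lambda_i'=f_i$ or $f_i<\lambda_i'=1-\eta\le\mu_i$. The function $q_i$ is 2-Lipschitz on $[0,1]$. The first sum in (5) is therefore at most $3\|\lambda-\lambda'\|_1\le3k\epsilon$.

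Apply Proposition 1 with $\alpha=2\eta$. By (3), its error term is at most $C\eta^{2/3}c^{-1/3}\sum_i\zeta_i$. When $C_0$ is large, this is at most $0.3\,c\sum_i\zeta_i$. We obtain
$$
\frac J8+\frac c2\sum_i\zeta_i\le5k(\nu+\epsilon). \tag{6}
$$

The vector $\Omega^{-1}w_i$ is row $i$ of $E$. Thus $\operatorname{err}_i(w_i)\le4\zeta_i$ if $E_{ii}\ge1/4$, and $\operatorname{err}_i(w_i)\le2$ always. By Proposition 1, (3) and (6),
$$
\sum_i\operatorname{err}_i(w_i)\le4\sum_i\zeta_i+8J+\frac{512}c\sum_i\zeta_i\le C_0c^{-2}k(\nu+\epsilon).
$$
This proves (i).

At a local minimizer of $G$, convexity shows that $W$ minimizes $G(\cdot,\lambda)$, and we also have $\lambda=\lambda'$. The same argument with $\epsilon=0$ proves (iii).

**Error of $\hat v_i$.** Let $\bar E$ be $E$ with its rows scaled to unit length. Under the hypothesis of (ii),
$$
\|\bar E-I\|\le\sum_i\operatorname{err}_i(\hat w_i)\le c/8,\qquad\text{so}\qquad\|\bar E^{-1}-I\|\le c/7 .
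$$
Hence $E^{-1}e_i$ is a positive multiple of a vector $x$ with $x_i=1$ and $\|x_{-i}\|\le c/6$.

Substitute $z=\Omega^{-1}v$. After a positive rescaling, Step 3 minimizes $\|z^TS\|_1$ subject to $z^Tx=1$. The vector $e_i$ is feasible with value $\mu_i$. By (S), a minimizer satisfies
$$
1\ge(1-\nu)\Big(1-\frac c6\|z_{-i}\|\Big)+c\|z_{-i}\| .
$$
Therefore $\|z_{-i}\|\le1.2\,\nu/c$ and $z_i\ge0.9$, which proves (ii). ∎

## A3 Reduction to noiseless responses

The proofs of Theorems 2–4 share three observations. Let $S_0=B^T$, except in Theorem 4, where $S_0=[B^T,\gamma\Omega]$ and $N$ is padded with zeros.

**Noise.** Suppose that $S_0$ satisfies (S) with $\nu=0$ and margin $2c$, and satisfies (B) with $\eta/2$, where $\eta=c^2/C_0$. Suppose also that its row norms $\mu_i$ are at least $p\theta/2$.

With probability at least $1-e^{-k/2}$ we have $\|Z\|\le2(\sqrt p+\sqrt k)$. On this event, for all $\Omega$, $a$ and $z$,
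$$
\|z^TN\|_1\le2p\theta\,\nu_a\|z\|\le\nu_0\mu_i\|z\|,\qquad\nu_0=4\nu_a .
$$
Each row norm of $S=S_0+N$ is then within a factor $1\pm\nu_0$ of $\mu_i$, and
$$
\|z^TS\|_1\ge\mu_i\big[(1-\nu_0)|z_i|+(2c-\nu_0)\|z_{-i}\|\big].
$$
If $\nu_0\le\eta/4$, it follows that $S$ satisfies (B), and satisfies (S) with margin $c$ and $\nu=2\nu_0$. By Theorem 1, the estimator succeeds with a constant that depends only on $c$.

**Balance.** Row $i$ of $B^T$ has expected $\ell_1$ norm $\theta\sum_t\mathbb E|g_{ti}|\in[p\theta,Kp\theta]$. Suppose $p\theta\ge C\eta^{-2}\log k$. By Bernstein's inequality, with probability at least $1-1/k$ all these norms are within a factor $1\pm\eta/16$ of their means. They then lie in $[p\theta/2,2Kp\theta]$. Under (H2), the ratio of the smallest to the largest is at least $1-3\eta/8$.

**Sharpness.** Let $b_t\in\mathbb R^k$ be the effect vector of treatment $t$. Set $\psi_{ti}(x)=|x|$ if $B_{ti}=0$, and $\psi_{ti}(x)=x\operatorname{sign}B_{ti}$ otherwise. For $z$ with $z_i=0$, define
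$$
\Delta_i(z)=\sum_t\psi_{ti}(z^Tb_t).
$$
For $y\ge0$,
$$
\|(ye_i+z)^TB^T\|_1\ge y\|e_i^TB^T\|_1+\Delta_i(z). \tag{7}
$$
The case $y<0$ reduces to this one by a change of sign. For Theorems 2 and 3(i), it is therefore enough to show
$$
\Delta_i(z)\ge c'p\theta\|z\|\quad\text{for all }i\text{ and all }z\text{ with }z_i=0, \tag{8}
$$
with a constant $c'>0$ that does not depend on $\eta$.

## A4 Sharpness under random targets

We prove (8) under the assumptions of Theorem 2. Constants depend only on $K$ and $\delta$. Symmetrization and contraction were used for a similar estimate by Adamczak (2016).

**The mean.** Let $h(z)=\sum_t\mathbb E|z^Tb_t|$. If $z_i=0$, then $z^Tb_t$ is independent of $B_{ti}$. By (H1),
$$
\mathbb E\Delta_i(z)=\sum_t\Big[(1-\theta)\mathbb E|z^Tb_t|+\theta\,\mathbb E(\operatorname{sign}g_{ti})\,\mathbb E(z^Tb_t)\Big]\ge\delta h(z). \tag{9}
$$

Let $b_t'$ be an independent copy of $b_t$, and let $\circ$ denote the entrywise product. We have $|B_{tj}-B'_{tj}|\ge\xi_{tj}(1-\xi'_{tj})|g_{tj}|$. Khintchine's and Jensen's inequalities give
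$$
\mathbb E|z^Tb_t|\ge\tfrac12\mathbb E|z^T(b_t-b_t')|\ge\frac{1-\theta}{2\sqrt2}\,\mathbb E\|z\circ\xi_t\| .
$$

Order the coordinates of $z$ by decreasing magnitude and split them into consecutive blocks $I$ of size $\lceil1/\theta\rceil$, the last possibly shorter. Put $\varphi(z)=(\sum_I\|z_I\|_1^2)^{1/2}\ge\|z\|$. Considering the events that exactly one coordinate of $I$ is selected,
$$
\mathbb E\|(z\circ\xi_t)_I\|\ge\theta(1-\theta)^{1/\theta}\|z_I\|_1 .
$$
Another use of Jensen's inequality yields
$$
h(z)\ge c_1p\theta\,\varphi(z). \tag{10}
$$

Every coordinate outside the first block is at most the average magnitude in the preceding block. Hence $z\in\varphi(z)(\mathcal Z_1+\mathcal Z_2)$, where
$$
\mathcal Z_1=\{\|z\|_1\le1\},\qquad\mathcal Z_2=\{\|z\|\le\sqrt\theta,\ \|z\|_\infty\le\theta\}.
$$

**The fluctuations.** Let $m=\lceil3\log k\rceil$, and let $\sigma_t$ be independent uniform signs. Each $\psi_{ti}$ is 1-Lipschitz and vanishes at zero. For any bounded set $\mathcal Z$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
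$$
\Big\|\sup_{z\in\mathcal Z,\,z_i=0}|\Delta_i(z)-\mathbb E\Delta_i(z)|\Big\|_{L^m}\le4\Big\|\sup_{z\in\mathcal Z}\Big|\sum_t\sigma_tz^Tb_t\Big|\Big\|_{L^m}. \tag{11}
$$

We have $\mathbb E|B_{tj}-\mathbb EB_{tj}|^l\le\theta\,l!\,C^l$ for $l\ge2$. So, for $m'\ge m$ and a set $\mathcal A$ of at most $e^{m'}$ vectors, Bernstein's inequality gives
$$
\Big\|\max_{z\in\mathcal A}\Big|\sum_t\sigma_tz^T(b_t-\mathbb Eb_t)\Big|\Big\|_{L^m}\le C\max_{z\in\mathcal A}\big(\sqrt{m'p\theta}\,\|z\|+m'\|z\|_\infty\big). \tag{12}
$$

Take $\mathcal Z=\{h\le p\theta\}$, which lies in $c_1^{-1}(\mathcal Z_1+\mathcal Z_2)$ by (10). Write $b_t=(b_t-\mathbb Eb_t)+\mathbb Eb_t$. The right side of (11) has three contributions.

- *The centered part on $\mathcal Z_1$.* Applying (12) to the $2k$ vertices gives $C(\sqrt{p\theta\log k}+\log k)$.
- *The centered part on $\mathcal Z_2$.* This body has a $1/2$-net of at most $5^k$ points in its own norm. Applying (12) to the net gives $C\theta(\sqrt{pk}+k)$.
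- *The means.* For $z\in\mathcal Z$, the vector $v=(z^T\mathbb Eb_t)_t$ has $\|v\|_1\le p\theta$ and $\|v\|_\infty\le C\theta\sqrt k$. Also,
$$
\mathbb E\sup_v|\sigma^Tv|\le C\,\mathbb E\Big\|\sum_t\sigma_t\mathbb Eb_t\Big\|\le C\theta\sqrt{pk}.
$$
Concentration of Rademacher suprema (Ledoux and Talagrand, 1991, Theorem 4.7) bounds the $L^m$ norm by $C(\theta\sqrt{pk}+\sqrt m\sup\|v\|)$. Since $\|v\|^2\le Cp\theta^2\sqrt k$ and $m\le C\sqrt k$, this is at most $C\theta\sqrt{pk}$.

The total is at most $Cp\theta(x+x^2)$, where $x^2=(k+\theta^{-1}\log k)/p$. If $x$ is small enough, Markov's inequality shows that the supremum on the left of (11) is at most $\delta p\theta/2$, except with probability $e^{-m}\le k^{-3}$.

A union bound over $i$, together with (9) and homogeneity, gives $\Delta_i(z)\ge\delta h(z)/2$ whenever $z_i=0$. By (10), this proves (8) and hence Theorem 2. ∎

## A5 The sharp threshold

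We prove Theorem 3. We use two published results about matrices with independent entries from a fixed symmetric sub-Gaussian law of variance one.

**Smallest singular value** (Rudelson and Vershynin, 2009, Theorem 1.1). For an $n_1\times n_2$ matrix with $n_1\ge n_2$, and any $x>0$,
$$
\mathbb P\big(s_{\min}\le x(\sqrt{n_1}-\sqrt{n_2-1})\big)\le(Cx)^{n_1-n_2+1}+e^{-cn_1}.
$$

**Restricted singular value** (Oymak and Tropp, 2018, Theorem II). Let $\Pi$ be $m\times p$ with $m/p\to\beta'\in(0,1)$. Let $\mathcal U$ be a compact convex subset of the unit ball. For a standard normal vector $g$, put
$$
\mathcal E_m(\mathcal U)=\mathbb E\min_{u\in\mathcal U}(\sqrt m\|u\|+g^Tu).
$$
If $\mathcal E_m(\mathcal U)\ge\varrho\sqrt m$ for a fixed $\varrho>0$, then
$$
\tfrac12\mathcal E_m(\mathcal U)\le\min_{u\in\mathcal U}\|\Pi u\|\le2\mathcal E_m(\mathcal U)
$$
with probability $1-O(p^{-2})$, uniformly in $\mathcal U$.

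**The excess width.** With probability tending to one, every row of $B^T$ has $\theta p+O(p^{2/3})$ nonzero entries. Condition on such a row $i$, with support $\mathcal T$. Let $R$ be $B^T$ without this row, so that $R$ is independent of it. For $0\le\chi<1$, define
$$
\mathcal U_\chi=\{u\in\mathbb R^p:\ u_t=\operatorname{sign}B_{ti}\text{ on }\mathcal T,\ |u_t|\le1-\chi\text{ off }\mathcal T\}.
$$

Write $\sqrt m\|u\|=\min_{\tau>0}\{m/(2\tau)+\tau\|u\|^2/2\}$. On $\mathcal U_\chi$ the minimizing $\tau$ stays in a fixed compact subset of $(0,\infty)$. We minimize over $u$ coordinatewise and apply the law of large numbers, uniformly for $\tau$ in compact sets. This shows that $p^{-1/2}\mathcal E_m(p^{-1/2}\mathcal U_\chi)$ converges to
$$
e(\beta',\chi)=\min_{\tau>0}\frac{\beta'-1+\theta(1+\tau^2)+(1-\theta)\mathbb E(|Z_0|-(1-\chi)\tau)_+^2}{2\tau}.
$$
This function is continuous, increases with $\beta'$, and is positive at $\beta'=1$. The sign of $e(\beta',0)$ is that of $\beta'-\beta_*(\theta)$.

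**Proof of (i).** Choose $\chi>0$ with $e(\beta,\chi)<0$. Since $\beta<1-\theta$, the number of columns outside $\mathcal T$ exceeds $k$ by a constant multiple of $p$.

Apply the singular value bound with a union bound over column subsets. For small constants $c_2,c_3>0$, except with exponentially small probability, the following holds: after any $\lfloor c_3p\rfloor$ of the columns of $R$ outside $\mathcal T$ are removed, the rest of those columns have smallest singular value at least $c_2\sqrt p$.

For a unit vector $z$ with $z_i=0$, remove the columns with the largest $|z^Tb_t|$. Some remaining value is at least $c_2$, and hence so are all the removed values. Thus
$$
\sum_{t\notin\mathcal T}|z^Tb_t|\ge c_4p\|z\|. \tag{13}
$$

Let $s_b$ be the standard deviation of an entry of $B$. Choose $\beta'\in(\beta,1)$ with $0<e(\beta',\chi)<\chi c_4/(4s_b)$. Append independent rows to $R$ until it has $\lfloor\beta'p\rfloor$ rows, which can only increase $\|Ru\|$. The restricted singular value bound gives, with probability $1-O(p^{-2})$, a point $u\in\mathcal U_\chi$ with $\|Ru\|\le\chi c_4p/2$. By (13),
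$$
\Delta_i(z)\ge\chi\sum_{t\notin\mathcal T}|z^Tb_t|+z_{-i}^TRu\ge\tfrac12\chi c_4p\|z\| .
$$
A union bound over $i$ proves (8). Condition (H2) holds because the entries are identically distributed, so (i) follows.

**Proof of (ii).** Take $i=k$. Now $e(\beta,0)>0$, so with probability tending to one $\min_{u\in\mathcal U_0}\|Ru\|\ge c_5p$. We have $\Delta_k(z)=\max_{u\in\mathcal U_0}z_{-k}^TRu$. Separating the convex set $R\,\mathcal U_0$ from the origin gives a unit vector $z$ with
$$
z_k=0,\qquad\Delta_k(z)\le-c_5p .
$$

Suppose that Step 1 returns an exact $W$ for some $\lambda$. Then $W$ is diagonal, and optimality among diagonal matrices forces $f_j(W)=\lambda_j$ for all $j$. For small $s>0$, put $W_s=W+s(e_kz^T+ze_k^T)$. Then
$$
W_s\Omega^{-1}=W\Omega^{-1}+s(e_kz^T+ze_k^T/k).
$$
It follows that $f_k(W_s)=\lambda_k+s\Delta_k(z)$, and $f_j(W_s)\le\lambda_j+s|z_j|\mu_k/k$ for $j<k$. The log-determinant changes by $O(s^2)$. Since $\mu_k=O(p)$,
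$$
G(W_s,\lambda)\le G(W,\lambda)-sp\big(c_5-O(k^{-1/2})\big)+O(s^2).
$$

Multiplying $W_s$ by a factor $1-O(s)$ returns it to $\mathcal W$. This changes $G$ by only $O(s^2)$, because $\sum_jf_j(W_s)/\lambda_j=k+O(s)$. For large $k$, and then small enough $s$, this contradicts the optimality of $W$. ∎

## A6 Sharpness for a sparse precision matrix

We prove Theorem 4. The set $\mathcal Z=\{z:\|\Omega z\|_1\le1\}$ is the convex hull of the $2k$ vectors $\pm\Omega^{-1}e_j$, each of norm at most $\kappa$. The effects are symmetric, so $\mathbb Eb_t=0$.

By (11), (12) and Markov's inequality, with probability at least $1-k^{-2}$ we have, for all $i$,
$$
\sup_{z\in\mathcal Z,\,z_i=0}|\Delta_i(z)-\mathbb E\Delta_i(z)|\le C\kappa\big(\sqrt{p\theta\log k}+\log k\big)\le\gamma .
$$
The last step uses the lower bound on $p$, whose constant is chosen after $c_*$. With (9) and (10), this gives
$$
\Delta_i(z)\ge\delta c_1p\theta\|z\|-\gamma\|\Omega z\|_1\qquad(z_i=0). \tag{14}
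$$

The row $\omega_i$ has at most $d$ nonzero entries, and $\|\Omega\|\le1$. So, for $y\ge0$,
$$
\|y\omega_i+\Omega z\|_1\ge y\|\omega_i\|_1+\|\Omega z\|_1-2\sqrt d\,\|z\|. \tag{15}
$$

Let $\mu_i$ be the row norms of $S_0=[B^T,\gamma\Omega]$. Add $\gamma$ times (15) to (7), and use (14):
$$
\|(ye_i+z)^TS_0\|_1\ge y\mu_i+(\delta c_1-2c_*)\,p\theta\|z\| .
$$
The augmentation increases each row norm by $\gamma\|\omega_i\|_1\le c_*p\theta$. If $c_*\le\min\{1,\delta c_1/4\}$, then $S_0$ satisfies (S) with $\nu=0$ and a margin that depends only on $K$ and $\delta$. This margin fixes $\eta$ as in Appendix A3.

If also $c_*\le\eta/16$, the ratio of the smallest to the largest row norm is at least
$$
(1-3\eta/8)(1-2c_*)\ge1-\eta/2 .
$$
The reduction of Appendix A3 completes the proof. ∎
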